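# Mode Finding for Strongly Log-Concave Distributions and Determinantal Point Processes: The Optimal Ratio Is $e^k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can one approximate the most likely set of size at most $k$ under a strongly log-concave (SLC) distribution? We show that the answer is $e^k$. This ratio is attainable from a value oracle, and for every $\varepsilon>0$ the ratio $(e-\varepsilon)^k$ is NP-hard already for determinantal point processes. Hence Nikolov's algorithm for determinant maximization and the largest simplex problem is optimal. Both hardness results follow from a general theorem: it is NP-hard to distinguish a list of unit vectors that contains an orthonormal basis from one in which every sparse selection is spectrally as poor as a selection of random vectors. The same theorem gives the exact approximation thresholds of D-, A- and E-optimal design when the budget is a fixed integer multiple of the dimension. It also shows that the Batson–Spielman–Srivastava condition number bound is NP-hard to beat.

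## 1 Introduction

A probabilistic model of diversity is used either to draw a random subset or to find the subset that it rates most highly. Robinson, Sra and Jegelka [1] proposed SLC distributions as a flexible class of such models, containing determinantal point processes (DPPs), and studied both tasks. For mode finding under a budget $k$ they proved a weak form of log-submodularity. The resulting greedy guarantee loses a factor $\exp(O(k^2))$ as well as a power of the optimum. With stronger guarantees in view, they conjectured that SLC distributions are log-submodular. Gotovos [2] disproved this.

The question behind the conjecture is how well the mode can be approximated by any efficient method. To our knowledge this was open even for DPPs. There the task is to maximize a principal minor $\det L_S$ of a positive semidefinite matrix. Nikolov [3] achieved the ratio $e^k$, while the best explicit hardness bound we know of is about $1.0014^k$ [4, 7]. We close this gap. In particular, the added flexibility of SLC distributions costs nothing in the exponential rate of approximation.

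**Contributions.**

- We prove that beating the Marchenko–Pastur law in subset selection is NP-hard, even when a perfect solution exists (Theorem 5).
- We deduce that mode finding for DPPs is NP-hard within $(e-\varepsilon)^k$ (Theorem 8).
- We attain the ratio $e^k$ for SLC distributions given by a value oracle (Theorem 10). This half adapts known convex relaxations. The main novelty is the lower bound.
- We obtain matching hardness results for optimal design and sparse reweighting (Corollary 11).

### 1.1 Related work

**Determinant maximization.** Hardness within $c^k$ for some $c>1$ is due to Koutis [5], Çivril and Magdon-Ismail [6], and Di Summa, Eisenbrand, Faenza and Moldenhauer [4]. The last work gives $c=2^{1/506}-\varepsilon$, as tabulated by Ohsaka [7]. Ohsaka also proved that monotone log-determinant maximization is hard within $1+10^{-10^{13}}$. Nikolov's relaxation has been extended to stable polynomials [8], and an $e^{2d}$-approximation under matroid constraints was recently announced [9].

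**SLC distributions.** Homogeneous SLC distributions can be sampled efficiently [10, 11]. Local search finds their mode within $k^{O(k)}$ [12].

**Optimal design.** The algorithms that we show to be optimal are those of Singh and Xie [13], Nikolov, Singh and Tantipongpipat [14], Lau, Wang and Zhou [15], and Batson, Spielman and Srivastava [16]. Earlier negative results include integrality gaps and APX-hardness [14].

**Techniques.** Like [6, 7], we reduce from Label Cover. Our gadget is a noncommutative analogue of Feige's partition systems [17], with random orthogonal decompositions in place of random partitions. Briët, Regev and Saket [19] used different matrix gadgets for a tight hardness result. Our analysis draws on asymptotic freeness [20] and on the method of differentiating Haar averages [21]. The equations that result are approximate forms of those for random matrices with a variance profile [22].

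## 2 Background and setup

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $x^S=\prod_{i\in S}x_i$. Given $v_1,\dots,v_n\in\mathbb R^d$ and weights $s\in\mathbb R_+^n$, put
$$M_s=\sum_i s_iv_iv_i^\top .$$

**SLC distributions.** A function $\nu:2^{[n]}\to\mathbb R_+$ is SLC if $\sum_S\nu(S)x^S$ and all of its nonzero partial derivatives are log-concave on the positive orthant. As in [1], we assume that the support of $\nu$ is the family of independent sets of a matroid. A DPP, $\nu(S)=\det L_S$ with $L\succeq0$, is an example.

**Mode finding.** Let $\mathrm{OPT}$ maximize $\nu(S)$ over $|S|\le k$. An algorithm has ratio $C$ if it returns a set $R$ with $|R|\le k$ and $\nu(R)\ge\nu(\mathrm{OPT})/C$.

**The Marchenko–Pastur law.** For $t\ge1$ let $\lambda_\pm=(\sqrt t\pm1)^2$. The law $\mathrm{MP}_t$ has density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi x)$ on $[\lambda_-,\lambda_+]$. It is the limiting spectrum of $\sum v_iv_i^\top$ for $td$ independent uniform unit vectors in $\mathbb R^d$. We use the following standard formulas [24]. For $z>0$, the transform $m_t(z)=\int(z+x)^{-1}d\mathrm{MP}_t$ is the positive root of
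$$(1-zm)(1+m)=tm. \tag{1}$$
Moreover,
$$\int\log x\,d\mathrm{MP}_t=\int_0^1\log(t-y)\,dy,\qquad \int\log(1+6x)\,d\mathrm{MP}_1=2\log3-\tfrac23. \tag{2}$$

**Label Cover.** An instance is a simple bipartite graph $(U,W,E)$ with a map $\pi_{uw}:\Sigma\to\Lambda$ on each edge. A labeling $(\sigma_u),(\ell_w)$ satisfies the edge $uw$ if $\pi_{uw}(\sigma_u)=\ell_w$. The value of the instance is the largest fraction of edges satisfied by one labeling.

**Theorem 1** (PCP theorem and parallel repetition [17, 18]). *For each $\gamma>0$ there are integers $\Delta,r$ and finite sets $\Sigma,\Lambda$ with the following property. It is NP-hard to distinguish value $1$ from value at most $\gamma$, for instances in which all vertices of $U$ have degree $\Delta$ and all vertices of $W$ have degree $r$.*

## 3 Theoretical tools for block Haar matrices

In our reduction, every selection of vectors forms a matrix of the following kind.

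**Definition 2.** Let $W,\Lambda$ be finite sets, $b\ge3$ and $d=b|W|$. For $w\in W$ and $\ell\in\Lambda$, fix a real $b\times k$ matrix $Y_{w\ell}$. Assume that for each $w$ the matrices $Y_{w\ell}$ have disjoint sets of nonzero columns. Let the $O_{w\ell}$ be independent and Haar distributed on $SO(b)$. The $d\times k$ matrix $X$ with row blocks
$$X_w=\sum_\ell O_{w\ell}Y_{w\ell}$$
is a *block Haar matrix*. We write $\rho$ for the expected empirical spectral distribution of $XX^\top$.

Let $\theta_w\ge0$ be the least number such that
$$\sum_\ell|\operatorname{tr}(O_\ell Y_{w\ell}B)|^2\le(\theta_w\,b\,\|B\|)^2\quad\text{for all }O_\ell\in SO(b),\ B\in\mathbb C^{k\times b}.$$
The *coherence* $\theta$ of $X$ is the average of the $\theta_w$.

The norms $\|X_w\|_F$ are not random, by the disjointness assumption. A block that consists of a single orthogonal matrix has $\theta_w=1$, whereas a block shared among many labels has small $\theta_w$. The next theorem says that low coherence forces a spectrum no better than $\mathrm{MP}_t$, however the mass is spread over rows and columns.

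**Theorem 3.** *For every $t\ge1$ and $\varepsilon\in(0,1)$, the following holds for all sufficiently small $\delta>0$. Let $\kappa\ge1$, and let $X$ be a block Haar matrix with*
$$k\le td,\qquad \|X\|_F^2\le td,\qquad \|X\|^2\le\kappa\text{ always},\qquad \theta\le\delta,\qquad b\ge|\Lambda|\kappa^2/\delta .$$
*Then:*

*(a) $\int(z+x)^{-1}d\rho\ge m_t(z)-\varepsilon$ for all $z\ge\varepsilon$.*

*(b) $\rho([0,\lambda_-+\varepsilon])\ge\delta/\kappa$.*

*(c) If $\|X\|_F^2=td$ and $\|X_w\|_F^2\le4tb$ for all $w$, then $\rho([\lambda_+-\varepsilon,\infty))\ge\delta/\kappa$.*

An algorithm makes its selection after seeing the rotations. The second tool shows that this does not help it. A selection has $O(b)$ parameters near a given block, while traces concentrate at speed $b^2$.

For $b=rq$, let $\mathcal D$ be the set of real matrices $D$ indexed by $[r]\times[q]$ such that $\|D\|\le1$ and $D_{(j,c),(j',c')}=0$ whenever $c\ne c'$.

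**Lemma 4.** *Fix positive integers $r,p,g$ and $\xi>0$. For all large $q$ there are rational matrices $G_1,\dots,G_g\in SO(b)$ such that every expression*
$$\frac1b\operatorname{tr}\prod_{j=1}^{p'}G_{\alpha_j}D_jG_{\alpha'_j}^\top\qquad(p'\le p,\ \ \alpha_j,\alpha_j'\in[g],\ \ D_j\in\mathcal D)$$
*is within $\xi$ of the expectation of the same expression in independent Haar matrices.*

Both results are proved in Appendix A.

## 4 Hardness of mode finding

**Theorem 5.** *Fix $t\ge1$ and $\varepsilon>0$. Given unit vectors $v_1,\dots,v_n\in\mathbb Q^d$, it is NP-hard to distinguish the following two cases.*

**Yes.** *Some $d$ of the vectors form an orthonormal basis.*

**No.** *Every $s\in\mathbb R_+^n$ with $\sum_is_i=td$ and at most $td$ nonzero entries satisfies*
$$\tfrac1d\operatorname{tr}(z+M_s)^{-1}\ge m_t(z)-\varepsilon\quad\text{for all }z\ge\varepsilon,$$
$$\lambda_{\min}(M_s)\le\lambda_-+\varepsilon,\qquad\lambda_{\max}(M_s)\ge\lambda_+-\varepsilon .$$

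**The construction.** Take an instance from Theorem 1 and a large constant $q$. The ambient space has a standard basis vector $\mathbf e_{uw,c}$ for each edge $uw$ and each $c\in[q]$. Thus $d=|E|q$. The $b=rq$ coordinates at a vertex $w\in W$ form block $w$, which we identify with $[r]\times[q]$.

For each $w$ and each $\ell\in\Lambda$ we will choose a rotation $O_{w\ell}\in SO(b)$ of block $w$.

Fix a rational orthogonal $\Delta\times\Delta$ matrix $H$ with $H_{ha}^2\le3/\Delta$ for all $h,a$. One exists because the discrete cosine matrix has squared entries at most $2/\Delta$, and rational matrices are dense in the orthogonal group.

For $u\in U$ with neighbors $w_1,\dots,w_\Delta$, and for $\sigma\in\Sigma$, $h\in[\Delta]$, $c\in[q]$, define the unit vector
$$v_{u,\sigma,h,c}=\sum_{a=1}^{\Delta}H_{ha}\;O_{w_a,\pi_{uw_a}(\sigma)}\,\mathbf e_{uw_a,c}. \tag{3}$$
There are $n=|\Sigma|d$ such vectors.

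Given weights $s$, let $X_s$ be the matrix with columns $\sqrt{s_i}\,v_i$. Zero columns may be dropped without changing $X_sX_s^\top=M_s$. Each column involves at most one label in each block. Hence $X_s$ is a block Haar matrix when the rotations are independent and Haar distributed. Write $\rho_s$ for its expected spectral distribution.

**Lemma 6.** *For any choice of rotations, $\|M_s\|\le r|\Sigma|\max_is_i$. If the instance has value at most $\gamma$ and $\sum_is_i\le td$, then $X_s$ has coherence at most $\sqrt3(1+t)\gamma^{1/4}$.*

**Lemma 7.** *Fix $K,\xi>0$, and fix $q$ sufficiently large in terms of $K,\xi,\Delta,r,|\Sigma|,|\Lambda|$. In deterministic polynomial time one can choose rational rotations $O_{w\ell}$ such that*
$$\Big|\tfrac1d\operatorname{tr}f(M_s)-\int f\,d\rho_s\Big|\le\xi$$
*for every $s\in[0,K]^n$ and every $1$-Lipschitz function $f$.*

These two lemmas are proved in Appendix B.

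*Proof of Theorem 5.* We may assume $\varepsilon<1$, and we prove the statement with $3\varepsilon$ in place of $\varepsilon$. Choose the constants in the following order.

1. Take $\delta\le\varepsilon^2$ as in Theorem 3.
2. Take $\gamma$ with $\sqrt3(1+t)\gamma^{1/4}\le\delta$. Theorem 1 then fixes $\Delta,r,\Sigma,\Lambda$.
3. Put $\beta=\delta/(4r|\Sigma|)$, $K_0=e^{2t/\beta}$ and $\kappa_0=r|\Sigma|K_0$. Note that $K_0\ge4t$.
4. Choose the rotations by Lemma 7 with $K=K_0$ and $\xi=\varepsilon\delta/(2\kappa_0)$. Take $q$ so large that also $b\ge|\Lambda|\kappa_0^2/\delta$.

*Completeness.* Suppose that $(\sigma_u),(\ell_w)$ satisfies every edge. The $d$ vectors $\sum_aH_{ha}\mathbf e_{uw_a,c}$ form an orthonormal basis. The vectors $v_{u,\sigma_u,h,c}$ are their images under the single rotation $\bigoplus_wO_{w\ell_w}$, so they form one too.

*Soundness.* Suppose that the value is at most $\gamma$, and let $s$ be as in the No case. We first remove the large weights. Since
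$$\int_1^{K_0}\#\{i:s_i>K\}\,dK\le td<\beta d\log K_0,$$
some $K\in[1,K_0]$ satisfies $\#\{i:s_i>K\}\le\beta d/K$. Let $s'$ be $s$ with these entries set to zero, and put $\kappa=r|\Sigma|K$. Then $M_s-M_{s'}$ is positive semidefinite of rank at most $\delta d/(4\kappa)$. By Lemma 6, Theorem 3 applies to $X_{s'}$.

For $z\ge\varepsilon$, the function $(z+x)^{-1}$ is $\varepsilon^{-2}$-Lipschitz on $\mathbb R_+$ and has total variation at most $1/\varepsilon$. Theorem 3(a), Lemma 7 and eigenvalue interlacing give
$$\tfrac1d\operatorname{tr}(z+M_s)^{-1}\ge m_t(z)-\varepsilon-\xi/\varepsilon^2-\delta/\varepsilon\ge m_t(z)-3\varepsilon .$$

Next, apply Theorem 3(b) and Lemma 7 to the function that falls linearly from $1$ at $\lambda_-+\varepsilon$ to $0$ at $\lambda_-+2\varepsilon$. This shows that $M_{s'}$ has at least $\delta d/(2\kappa)$ eigenvalues below $\lambda_-+2\varepsilon$. That number exceeds the rank of $M_s-M_{s'}$, so $\lambda_{\min}(M_s)\le\lambda_-+2\varepsilon$.

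Finally, suppose that $\lambda_{\max}(M_s)<\lambda_+-2\varepsilon$. Since $\lambda_+\le4t$, all weights are at most $4t$ and all diagonal blocks of $M_s$ have trace at most $4tb$. These traces do not depend on the rotations. So Theorem 3(c) applies to $X_s$ itself, with $\kappa=4tr|\Sigma|$. As before, Lemma 7 yields an eigenvalue of $M_s$ above $\lambda_+-2\varepsilon$, a contradiction. ∎

To pass to determinants, let $Z=\varepsilon^{-1/2}$ and $\varepsilon\le z\le Z$. In the No case,
$$\begin{aligned}\tfrac1d\log\det(z+M_s)&=\tfrac1d\log\det(Z+M_s)-\int_z^Z\tfrac1d\operatorname{tr}(y+M_s)^{-1}dy\\&\le\log(Z+t)-\int_z^Zm_t(y)\,dy+\varepsilon Z\\&\le\int\log(z+x)\,d\mathrm{MP}_t+(t+1)\sqrt\varepsilon .\end{aligned}\tag{4}$$
The first inequality uses concavity of the logarithm and $\operatorname{tr}M_s=td$. The second uses $\log(Z+t)\le t/Z+\int\log(Z+x)\,d\mathrm{MP}_t$.

**Theorem 8.** *For every constant $1\le C<e$, mode finding for a DPP with a rational kernel is NP-hard within the ratio $C^k$. This holds under either constraint $|S|\le k$ or $|S|=k$, and even if the kernel has rank at most $k$.*

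*Proof.* Apply Theorem 5 with $t=1$. Let $V$ be the matrix with columns $v_i$, and set $k=d$ and $L=3^dV^\top V$. In the Yes case some $d$-set has $\det L_S=3^{d^2}$.

In the No case, take $z=\varepsilon$ in (4). By (2) and monotone convergence, every $d$-set has
$$\det L_S=3^{d^2}\det M_{\mathbf 1_S}\le3^{d^2}e^{-(1-\varepsilon')d},$$
where $\varepsilon'\to0$ as $\varepsilon\to0$. Every smaller set has $\det L_S\le3^{d^2}3^{-d}$ by Hadamard's inequality. Choose $\varepsilon$ so that $e^{1-\varepsilon'}>C$. ∎

**Corollary 9.** *The following tasks are NP-hard.*

*(i) Approximating the volume of the largest simplex in the convex hull of given points of $\mathbb Q^d$ within $C^d$, for any constant $1\le C<\sqrt e$.*

*(ii) Attaining a $0.787$ fraction of $\max_{|S|\le k}\log\det(I+L_S)$, for $L\succeq0$.*

*Proof.* For (i), use the points $0,v_1,\dots,v_n$. Some largest simplex has its vertices among them. Expanding its determinant shows that $d!$ times its volume is between $1$ and $d+1$ times $\max_{|S|=d}|\det V_S|$. The gap in the proof of Theorem 8 now applies.

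For (ii), take $L=6V^\top V$ and $k=d$. By monotonicity we may assume $|S|=d$. The Yes value is $d\log7$. By (4) with $z=1/6$ and (2), the No value is at most $d(2\log3-\frac23+2\sqrt\varepsilon)$. Finally, $(2\log3-\frac23)/\log7<0.7866$. ∎

Part (i) matches the ratio $e^{d/2+o(d)}$ of [3].

## 5 Maximization of strongly log-concave functions

We now match Theorem 8 on the whole SLC class. Assume that an oracle returns $\nu(S)$ as a rational number of polynomial bit length.

For $j$ at most the rank of the support, let $f_j(x)=\sum_{|S|=j}\nu(S)x^S$. This polynomial is SLC, since it is the scaled homogenization of [1, Theorem 2] with the auxiliary variable set to zero. So for positive $x$, the law $\nu(S)x^S/f_j(x)$ on $j$-sets can be sampled in polynomial time, up to inverse polynomial total variation error [10, 11]. A starting set for the sampler is found greedily.

> **Algorithm 1** (stochastic ascent for size $j\ge1$)
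>
> 1. Let $\mathcal K=\{x:\ x_i\ge\frac1{4n},\ \sum_ix_i\le j+\frac14\}$. Pick $x\in\mathcal K$.
> 2. Repeat $T=1600n^2j^3$ times:
>    - Draw a $j$-set $S$ with probability $\nu(S)x^S/f_j(x)$.
>    - Put $g_i=\mathbf 1\{i\in S\}/x_i$.
>    - Replace $x$ by the Euclidean projection of $x+g/(80n^2j)$ onto $\mathcal K$.
> 3. Return the drawn set $R$ with the largest value of $\nu$.

**Theorem 10.** *There is a randomized polynomial time algorithm that, with probability at least $0.99$, returns a set $R$ with $|R|\le k$ and $\nu(R)\ge e^{-|\mathrm{OPT}|}\nu(\mathrm{OPT})$.*

*Proof.* Consider Algorithm 1 with $j=|\mathrm{OPT}|\ge1$ and exact samples. The vector $g$ is an unbiased estimate of the gradient of the concave function $\log f_j$. Its norm is at most $4n\sqrt j$, and $\mathcal K$ has diameter at most $2j$.

The standard bound for projected stochastic gradient ascent [25] now shows that the average of $\mathbb E\log f_j(x)$ over the rounds is within $8nj^{3/2}/\sqrt T=1/5$ of $\max_{\mathcal K}\log f_j$. This stays below $1/4$ if the iterates are rounded to polynomially many bits. Also $\max_{\mathcal K}f_j\ge\nu(\mathrm{OPT})$, because $\mathbf 1_{\mathrm{OPT}}+\frac1{4n}\mathbf 1\in\mathcal K$.

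In each round, using $j^j/j!\le e^{j-1}$,
$$\mathbb E\big[1/\nu(S)\mid x\big]\le\frac{\sum_{|S|=j}x^S}{f_j(x)}\le\frac{(j+1/4)^j}{j!\,f_j(x)}\le\frac{e^{j-3/4}}{f_j(x)} .$$
By Jensen's inequality, the nonnegative variable $\log(\nu(\mathrm{OPT})/\nu(R))$ has mean at most $j-\frac12$. By Markov's inequality it is at most $j$ with probability at least $1/(2j)$. With sufficiently accurate approximate samples, this probability is at least $1/(4j)$.

Run the algorithm $20k$ times for each feasible $j\le k$. Return the best of the outputs and the empty set. ∎

## 6 Consequences for optimal design

In optimal design one is given vectors in $\mathbb Q^d$ and selects $k$ of them, with repetition allowed. The objective is a function of the matrix $M_s$, where $s$ records the multiplicities.

**Corollary 11.** *Fix an integer $t\ge2$ and let $k=td$. For each problem below, it is NP-hard to achieve any constant ratio smaller than the stated threshold.*

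| Problem | Threshold | Matching algorithm |
|---|---|---|
| D-design: maximize $(\det M_s)^{1/d}$ | $e\,(1-1/t)^{t-1}$ | [13] |
| A-design: minimize $\operatorname{tr}M_s^{-1}$ | $t/(t-1)$ | [14] |
| E-design: maximize $\lambda_{\min}(M_s)$ | $(1-1/\sqrt t)^{-2}$ | [15] |
| Minimize the condition number of $M_s$ over real $s\ge0$ with at most $k$ nonzero entries | $\big(\frac{\sqrt t+1}{\sqrt t-1}\big)^2$ | [16] |

*Proof.* In the Yes case of Theorem 5, $t$ copies of the basis give $M_s=tI$. In the No case, up to errors that vanish with $\varepsilon$, we have
$$(\det M_s)^{1/d}\le\frac te\Big(\frac t{t-1}\Big)^{t-1},\qquad\frac1d\operatorname{tr}M_s^{-1}\ge\frac1{t-1},\qquad\lambda_{\min}\le\lambda_-,\qquad\lambda_{\max}\ge\lambda_+ .$$
The first bound follows from (2) and (4). The second follows from $m_t(0+)=1/(t-1)$. The condition number is invariant under scaling, so the normalization of $s$ is no restriction in the last row. ∎

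Each cited algorithm attains its threshold to arbitrary accuracy by rounding a convex relaxation. For the last row, one minimizes the condition number without the support constraint and then applies [16]. The hardness statements also hold without repetition, since each vector can be listed $k$ times.

## 7 Discussion

The optimal base for mode finding is $e$, for DPPs and for all SLC distributions alike. The obstruction is spectral. On the hard instances, no efficient method improves on the behavior of random vectors.

Some questions remain. Our reduction fixes $\varepsilon$, so it does not determine the subexponential factor in the optimal ratio. We also do not have an algorithm matching Corollary 9(ii). Finally, Theorem 5 controls the resolvent and the two edges of the spectrum, and we expect it to extend to every convex spectral statistic.

**Conjecture 12.** *The No case of Theorem 5 can be strengthened to $\frac1d\operatorname{tr}f(M_s)\ge\int f\,d\mathrm{MP}_t-\varepsilon$ for every convex $1$-Lipschitz function $f$.*

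## References

[1] J. Robinson, S. Sra, S. Jegelka. Flexible modeling of diversity with strongly log-concave distributions. NeurIPS 2019.

[2] A. Gotovos. Strong log-concavity does not imply log-submodularity. arXiv preprint, 2019.

[3] A. Nikolov. Randomized rounding for the largest simplex problem. STOC 2015.

[4] M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer. On largest volume simplices and sub-determinants. SODA 2015.

[5] I. Koutis. Parameterized complexity and improved inapproximability for computing the largest $j$-simplex in a V-polytope. Inform. Process. Lett., 2006.

[6] A. Çivril, M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. Algorithmica, 2013.

[7] N. Ohsaka. Some inapproximability results of MAP inference and exponentiated determinantal point processes. arXiv:2109.00727.

[8] N. Anari, S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. STOC 2017.

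[9] An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209.

[10] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. STOC 2019.

[11] M. Cryan, H. Guo, G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. arXiv:1903.06081.

[12] N. Anari, T.-D. Vuong. From sampling to optimization on discrete domains with applications to determinant maximization. COLT 2022.

[13] M. Singh, W. Xie. Approximation algorithms for D-optimal design. Math. Oper. Res., 2020.

[14] A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. SODA 2019.

[15] L. C. Lau, R. Wang, H. Zhou. Experimental design using interlacing polynomials. SOSA 2025.

[16] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[17] U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.

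[18] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[19] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. FOCS 2015.

[20] D. Voiculescu. Limit laws for random matrices and free products. Invent. Math., 1991.

[21] L. Pastur, V. Vasilchuk. On the law of addition of random matrices. Comm. Math. Phys., 2000.

[22] W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. Ann. Appl. Probab., 2007.

[23] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[24] A. Tulino, S. Verdú. *Random Matrix Theory and Wireless Communications.* Now Publishers, 2004.

[25] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

## A Proofs for block Haar matrices

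We use the following concentration inequality [23, Chapter 5]. Let $F$ be a real function of any number of independent Haar matrices in $SO(b)$, where $b\ge3$. Suppose that $F$ is $a$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then, for an absolute constant $c_0>0$,
$$\Pr(|F-\mathbb EF|\ge y)\le2\exp(-c_0by^2/a^2). \tag{5}$$

### A.1 An integration by parts identity

Fix $\zeta\in\mathbb C\setminus(-\infty,0]$ and put
$$R=(\zeta+XX^\top)^{-1},\qquad N=I-X^\top RX=\zeta(\zeta+X^\top X)^{-1}.$$
Let $R_{ww}$ be the diagonal block of $R$ at $w$. Let $P_w$ be the $k\times b$ matrix formed by the columns of $X^\top R$ in block $w$.

We write $C_\zeta$ for constants that depend only on $\zeta$. By the singular value decomposition, the norms of $R$, $N$ and $X^\top R$ are at most $C_\zeta$ for every real matrix $X$. Define
$$\mu_w=\tfrac1b\mathbb E\operatorname{tr}R_{ww},\qquad\bar N=\mathbb EN,\qquad\Gamma_w=\sum_\ell Y_{w\ell}^\top Y_{w\ell}=\mathbb EX_w^\top X_w .$$
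Throughout, $\kappa\ge1$ and $\|X\|^2\le\kappa$ always. Hence $\|Y_{w\ell}\|^2\le\kappa$, and
$$\Gamma_w\succeq0,\qquad\operatorname{tr}\Gamma_w=\|X_w\|_F^2\le b\kappa,\qquad\Big\|\sum_w\Gamma_w\Big\|\le\kappa. \tag{6}$$

**Lemma 13.** *For every deterministic $k\times k$ matrix $T$ with $\|T\|\le1$,*
$$\big|\mathbb E\operatorname{tr}(X_wTP_w)-\mu_w\operatorname{tr}(\Gamma_wT\bar N)\big|\le C_\zeta\big(b\theta_w^2+|\Lambda|\kappa^2\big).$$

*Proof.* Fix $\ell$, and write $Z_\ell=O_{w\ell}Y_{w\ell}$ and $F_\ell=Z_\ell TP_w$. For a real skew-symmetric matrix $\Omega$, replace $O_{w\ell}$ by $e^{y\Omega}O_{w\ell}$ and differentiate at $y=0$. Then $\dot X$ equals $\Omega Z_\ell$ in block $w$ and vanishes elsewhere.

The derivative of $X^\top R$ is $N\dot X^\top R-X^\top R\dot XX^\top R$. Therefore
$$\dot P_w=-NZ_\ell^\top\Omega R_{ww}-P_w\Omega Z_\ell P_w .$$
Invariance of Haar measure gives $\mathbb E\dot F_\ell=0$, that is,
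$$\mathbb E\big[\Omega F_\ell-(Z_\ell TNZ_\ell^\top)\,\Omega R_{ww}-F_\ell\,\Omega\,(Z_\ell P_w)\big]=0 .$$

Take $\Omega=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$, read off the entry $(i,j)$, and sum over $i,j\in[b]$. This operation sends $B\Omega B'$ to $\operatorname{tr}B\operatorname{tr}B'-\operatorname{tr}(BB'^\top)$. The last trace has modulus at most $b\|B\|\|B'\|$. After dividing by $b$, we obtain
$$\Big|\mathbb E\Big[\operatorname{tr}F_\ell-\tfrac1b\operatorname{tr}R_{ww}\operatorname{tr}(Y_{w\ell}^\top Y_{w\ell}TN)-\tfrac1b\operatorname{tr}(Z_\ell TP_w)\operatorname{tr}(Z_\ell P_w)\Big]\Big|\le C_\zeta\kappa .$$
Now sum over $\ell$. By Cauchy–Schwarz and the definition of $\theta_w$, the third terms total at most $C_\zeta b\theta_w^2$ in modulus.

It remains to replace $\frac1b\operatorname{tr}R_{ww}$ by its mean. The map $X\mapsto R$ is $C_\zeta$-Lipschitz in Frobenius norm, because $\dot R=-R(\dot XX^\top+X\dot X^\top)R$. By disjointness of the columns, $X$ is a $\sqrt\kappa$-Lipschitz function of the rotations. Thus $\frac1b\operatorname{tr}R_{ww}$ is $C_\zeta\sqrt{\kappa/b}$-Lipschitz. By (5) its standard deviation is at most $C_\zeta\sqrt\kappa/b$. Since $|\operatorname{tr}(\Gamma_wTN)|\le C_\zeta b\kappa$, the replacement costs at most $C_\zeta\kappa^{3/2}$. ∎

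### A.2 Passing to the real axis

Consider a sequence of matrices that satisfy the hypotheses of Theorem 3, with $t$ fixed and $\delta\to0$. Asymptotic notation refers to this sequence. Call $w$ *good* if $\theta_w\le\sqrt\delta$. At most a fraction $\sqrt\delta$ of the blocks are not good.

Fix $z\in\mathbb R$ and a closed interval $J\subseteq[0,\infty)$ with $-z\notin J$. Assume that
$$\kappa\,\rho(J^c)\to0. \tag{7}$$
Let $g(x)=1/(z+x')$, where $x'$ is the point of $J$ nearest to $x$. Let $h(0)=1$, and let $h(x)=zg(x)$ for $x>0$. Put
$$m_w=\tfrac1b\mathbb E\operatorname{tr}\,[g(XX^\top)]_{ww},\qquad N^\circ=\mathbb E\,h(X^\top X).$$
Choose an orthonormal eigenbasis of $N^\circ$, with eigenvalues $n_1,\dots,n_k$. For good $w$, let $S_{wi}\ge0$ be the diagonal entries of $\Gamma_w$ in this basis. For all other $w$, put $S_{wi}=0$. Then $\sum_{w,i}S_{wi}\le td$.

**Lemma 14.** *For all uniformly bounded real numbers $\phi_w$ and $\psi_i$,*
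$$\sum_{w,i}m_wS_{wi}n_i(\phi_w+\psi_i)=b\sum_w(1-zm_w)\phi_w+\sum_i(1-n_i)\psi_i+o(d). \tag{8}$$

*Proof.* By scaling, assume $|\phi_w|,|\psi_i|\le1$. Fix $\eta\in(0,1)$ and take $\zeta=z+\mathrm i\eta$.

For $\|T\|\le1$ we have $|\operatorname{tr}(X_wTP_w)|\le C_\zeta\sqrt b\,\|X_w\|_F$. By Cauchy–Schwarz, the sum of these quantities over the blocks that are not good is $o(d)$. We also have the exact identities
$$\mathbb E\operatorname{tr}(X_wP_w)=b(1-\zeta\mu_w),\qquad\sum_w\mathbb E\operatorname{tr}(X_wTP_w)=\operatorname{tr}\big(T(I-\bar N)\big).$$
Summing Lemma 13 over the good blocks therefore gives
$$\begin{aligned}b\sum_w\phi_w(1-\zeta\mu_w)&=\sum_{w\text{ good}}\phi_w\mu_w\operatorname{tr}(\Gamma_w\bar N)+o(d),\\ \operatorname{tr}\big(T(I-\bar N)\big)&=\sum_{w\text{ good}}\mu_w\operatorname{tr}(\Gamma_wT\bar N)+o(d).\end{aligned}\tag{9}$$

Let $C$ denote constants that depend only on $t,z,J$. On $J$, the functions $1/(\zeta+x)$ and $g(x)$ differ by at most $C\eta$. On $J\cup\{0\}$, the same holds for $\zeta/(\zeta+x)$ and $h(x)$. Elsewhere the differences are at most $C_\eta$. Since $XX^\top$ and $X^\top X$ have the same nonzero eigenvalues, we may write
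$$\mu_w=m_w+a_w+a_w',\qquad\bar N=N^\circ+Q+Q',$$
where
$$|a_w|,\ \|Q\|\le C\eta,\qquad b\sum_w|a'_w|,\ \|Q'\|_1\le C_\eta\,d\,\rho(J^c).$$

We remove these four corrections from (9) in turn.

- Dropping the $a'_w$ costs at most $C_\eta\kappa d\rho(J^c)=o(d)$, because $\operatorname{tr}\Gamma_w\le b\kappa$.
- Dropping $Q'$ costs $o(d)$ as well. Indeed, (6) gives $\|\sum_wc_w\Gamma_w\|\le\kappa\max_w|c_w|$ for all complex $c_w$.
- The remaining factors $m_w+a_w$ and $N^\circ+Q$ are bounded by $C$. So dropping $a_w$ and $Q$, and replacing $\zeta$ by $z$, costs at most $C\eta d$. Here we use $k\le td$ and $\sum_w\operatorname{tr}\Gamma_w\le td$.

The resulting equations do not involve $\eta$, and $\eta$ was arbitrary. They therefore hold with error $o(d)$. Take $T=\operatorname{diag}(\psi_i)$ in the chosen basis and add the two equations. ∎

### A.3 Proof of Theorem 3

If the theorem fails, then one of (a), (b), (c) fails along a sequence as in A.2. In each case we reach a contradiction by choosing multipliers in (8).

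**A common inequality for (a) and (b).** Suppose that all $m_w>0$ and all $n_i\le1$. Fix constants $A,B>0$ and take
$$\phi_w=\min\big\{A,\ (m_w^{-1/2}+B^{1/2})^2\big\},\qquad\psi_i=\begin{cases}-\min\{A,\ B/(1-n_i)\}&\text{if }n_i>0,\\0&\text{if }n_i\le0,\end{cases}$$
where $B/0=\infty$.

We claim that $m_wn_i(\phi_w+\psi_i)\le1$. This is clear if $n_i\le0$ or $\psi_i=-A$. Otherwise it follows from the Cauchy–Schwarz inequality
$$(m^{-1/2}+B^{1/2})^2\le\frac1{mn}+\frac B{1-n}\qquad(0<n<1).$$
Also $(1-n_i)\psi_i\ge-B$. Hence (8) gives
$$\frac1{|W|}\sum_w(1-zm_w)\phi_w\le t(1+B)+o(1). \tag{10}$$

**Part (a).** Both transforms are $\varepsilon^{-2}$-Lipschitz on $[\varepsilon,\infty)$, and (a) is trivial for $z\ge1/\varepsilon$. After passing to a subsequence, there is thus a fixed $z>0$ with
$$\bar m:=\int(z+x)^{-1}d\rho\le m_*-\varepsilon/2,\qquad\text{where }m_*=m_t(z).$$
Take $J=[0,\infty)$. Then (7) is trivial, $0<m_w\le1/z$, and $0<n_i\le1$. The average of the $m_w$ is $\bar m$.

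Put $B=m_*$ and
$$\Phi(m)=(1-zm)(m^{-1/2}+B^{1/2})^2=\Big(\frac1m-z\Big)+2B^{1/2}\big(m^{-1/2}-zm^{1/2}\big)+B(1-zm).$$
This function is convex, has negative derivative, and vanishes at $1/z$. By (1), $\Phi(m_*)=t(1+B)$.

Let $\Psi$ be the tangent line to $\Phi$ at $m_*$, and put $A=\Psi(0)>0$. Since $\Psi(1/z)\le0$, we have $\Psi(m)\le A(1-zm)$ on $[0,1/z]$. Together with $\Psi\le\Phi$, this gives $(1-zm_w)\phi_w\ge\Psi(m_w)$. So (10) implies $\Psi(\bar m)\le\Psi(m_*)+o(1)$. As $\Psi$ is strictly decreasing, $\bar m\ge m_*-o(1)$, a contradiction.

**Part (b).** Take $\lambda=\lambda_-+\varepsilon/2$, $z=-\lambda$ and $J=[\lambda_-+\varepsilon,\infty)$. Failure of (b) gives (7). Here $g>0$ and $h\le1$, so (10) applies.

Put $A=(\lambda^{1/3}+B^{1/3})^3$. Hölder's inequality gives
$$(\lambda m+1)(m^{-1/2}+B^{1/2})^2\ge A\qquad\text{for all }m>0 .$$
Hence $(1-zm_w)\phi_w\ge A$ for every $w$, and so $A\le t(1+B)$. For $B=\lambda^{-1/2}$ this reads $(1+\sqrt\lambda)^2\le t$. That contradicts $\lambda>(\sqrt t-1)^2$.

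**Part (c).** Take $\lambda=\lambda_+-\varepsilon/2$, $z=-\lambda$ and $J=[0,\lambda_+-\varepsilon]$. Failure of (c) gives (7). Now $x_w:=zm_w\ge1$ and $n_i\ge1$. Put
$$A=\frac{t^{3/2}}{(1+\sqrt t)^3},\quad B=\frac1{(1+\sqrt t)^3},\quad\phi_w=\min\Big\{1,\frac A{x_w-1}\Big\},\quad\psi_i=\min\Big\{1,\frac B{n_i-1}\Big\}.$$
For $y,y'>0$, Hölder's inequality gives
$$(y+1)(1+y')\Big(\frac Ay+\frac B{y'}\Big)\ge(A^{1/3}+B^{1/3})^3=1 .$$
Thus $x_wn_i(\phi_w+\psi_i)\ge1$ when neither minimum equals $1$. The same bound is immediate when one of them does. Multiplying (8) by $-1$ yields
$$\frac1\lambda\sum_{w,i}S_{wi}\le(A+tB)d+o(d)=\frac{td}{\lambda_+}+o(d).$$
The extra hypotheses in (c) give $\sum_{w,i}S_{wi}\ge td-4t\sqrt\delta\,d$. Hence $\lambda\ge\lambda_+$, a contradiction. ∎

### A.4 Proof of Lemma 4

Draw $G_1,\dots,G_g$ independently from Haar measure. Each expression in the lemma is a $(2p/\sqrt b)$-Lipschitz function of them. By (5), it deviates from its mean by more than $\xi/4$ with probability $e^{-\Omega(b^2)}$.

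The set $\mathcal D$ is the unit ball of a normed space of dimension $rb$. It therefore has a $\xi/(4p)$-net of size at most $(1+8p/\xi)^{rb}$. Only $e^{O(b)}$ expressions have all their $D_j$ in this net. So for large $q$, some outcome has deviation at most $\xi/4$ on all of them.

Passing from the net to $\mathcal D$ changes an expression and its mean by at most $\xi/4$ each. Rational matrices are dense in $SO(b)$ by the Cayley transform, and a close enough rational approximation costs at most a further $\xi/4$. ∎

## B Proofs for the reduction

### B.1 Proof of Lemma 6

Since $H$ is orthogonal, for fixed $u$ and $\sigma$ we have
$$\sum_{h,c}v_{u,\sigma,h,c}v_{u,\sigma,h,c}^\top=\sum_{w\sim u}O_{w,\pi_{uw}(\sigma)}\Big(\sum_c\mathbf e_{uw,c}\mathbf e_{uw,c}^\top\Big)O_{w,\pi_{uw}(\sigma)}^\top .$$
So $\sum_iv_iv_i^\top$ is block diagonal, and each block is a sum of $r|\Sigma|$ orthogonal projections. This proves the norm bound.

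For the coherence bound, define the loads
$$x_{u\sigma}=\frac1{\Delta q}\sum_{h,c}s_{u,\sigma,h,c},\qquad x_u=\sum_\sigma x_{u\sigma},\qquad y_{uw}(\ell)=\sum_{\sigma:\,\pi_{uw}(\sigma)=\ell}x_{u\sigma}.$$
The average of $x_u$ over $U$ is at most $t$.

Write $Y_{w\ell}=\sum_{u\sim w}Y^u_{w\ell}$, where $Y^u_{w\ell}$ keeps only the $q$ rows of the edge $uw$. The bound on the entries of $H$, and the fact that the rank is at most $q$, give
$$\|Y_{w\ell}^u\|_F^2\le3q\,y_{uw}(\ell),\qquad\|Y^u_{w\ell}\|_1\le q\sqrt{3y_{uw}(\ell)}. \tag{11}$$

Put $\tau=\gamma^{-1/2}$. Call $u$ *light* if $x_u\le\tau$, and *heavy* otherwise. Fix $w$, rotations $O_\ell$, and $B$ with $\|B\|\le1$. We bound the Euclidean norm of the vector $\big(\frac1b\operatorname{tr}(O_\ell Y_{w\ell}B)\big)_{\ell\in\Lambda}$ by splitting it according to $u$.

*Heavy vertices.* By the trace norm bound in (11), a heavy $u$ contributes a vector of norm at most
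$$\frac{\sqrt{3x_u}}r\le\sqrt{\frac3\tau}\cdot\frac{x_u}r .$$

*Light vertices.* Let $Y'_\ell$ be the sum of the $Y^u_{w\ell}$ over light $u$, and put
$$p_w=\max_\ell\frac1r\sum_{u\sim w,\ u\text{ light}}y_{uw}(\ell).$$
By (11), $\|Y'_\ell\|_F^2\le3bp_w$. Let $B_\ell$ keep those rows of $B$ that correspond to nonzero columns of $Y'_\ell$. These sets of rows are disjoint, so $\sum_\ell\|B_\ell\|_F^2\le\|B\|_F^2\le b$. Hence
$$\sum_\ell|\operatorname{tr}(O_\ell Y'_\ell B)|^2\le\sum_\ell\|Y_\ell'\|_F^2\|B_\ell\|_F^2\le3b^2p_w .$$

Combining the two parts,
$$\theta_w\le\sqrt{3p_w}+\sqrt{3/\tau}\cdot\frac1r\sum_{u\sim w}x_u .$$

Now label each $w$ by a maximizer in the definition of $p_w$. Label each light $u$ at random, so that $\sigma$ has probability at least $x_{u\sigma}/\tau$. Label the heavy vertices arbitrarily. The expected fraction of satisfied edges is at least the average of $p_w/\tau$. So the average of $p_w$ is at most $\tau\gamma$. By Jensen's inequality and regularity of the graph,
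$$\theta\le\sqrt{3\tau\gamma}+t\sqrt{3/\tau}=\sqrt3(1+t)\gamma^{1/4}.\qquad∎$$

### B.2 Proof of Lemma 7

Put $\kappa=r|\Sigma|K$. By Lemma 6, both spectral distributions are supported in $[0,\kappa]$. The $1$-Lipschitz functions on this interval that vanish at $0$ form a compact family. By the Weierstrass theorem, there are thus constants $p$ and $\xi'>0$ such that it suffices to match the first $p$ moments within $\xi'$.

The blocks of $M_s$ are
$$(M_s)_{ww'}=\sum_{\ell,\ell'}O_{w\ell}\,\big(Y_{w\ell}Y_{w'\ell'}^\top\big)\,O_{w'\ell'}^\top .$$
They vanish unless $w$ and $w'$ have a common neighbor.

By (3), the column $(u,\sigma,h,c)$ of any $Y_{w\ell}$ is supported on coordinates whose second index is $c$. Also $\|Y_{w\ell}\|^2\le\kappa$. Hence $Y_{w\ell}Y_{w'\ell'}^\top\in\kappa\mathcal D$.

It follows that for $p'\le p$, the quantity $\frac1b\operatorname{tr}(M_s^{p'})_{ww}$ is $\kappa^{p'}$ times a sum of at most $(r\Delta|\Lambda|^2)^{p'}$ expressions of the form in Lemma 4. The vertices of $W$ that appear in any one expression lie within graph distance $2p$ of each other.

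Greedily color $W$ so that distinct vertices within distance $2p$ receive different colors. The degrees are bounded, so the number of colors is bounded independently of the instance. Apply Lemma 4 with one matrix for each pair of a color and a label, and set $O_{w\ell}=G_{\mathrm{color}(w),\ell}$.

Within one expression, distinct pairs $(w,\ell)$ have distinct indices in this list. The Haar expectation in Lemma 4 is therefore the expectation of that expression in the block Haar model. Taking the accuracy in Lemma 4 small enough, and averaging over $w$, matches the first $p$ moments within $\xi'$ for all $s\in[0,K]^n$ at once.

The matrices $G$ form a fixed finite list that does not depend on the instance. So the construction runs in deterministic polynomial time. ∎
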